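# Weak Private Information Retrieval for Hypergraph-based Storage with Collusion: A Replication Threshold for $\epsilon$-privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Private Information Retrieval (PIR) from $N$ servers when each file is replicated on $r$ of them and any $T<r$ may collude. The placement is an $r$-uniform hypergraph with $m$ files per hyperedge, and privacy is measured by the pointwise $\epsilon$-privacy metric. As $m\to\infty$, the value of leakage has a sharp threshold, for every placement. If $r\le 2T$, no finite $\epsilon$ raises the capacity above its perfect-privacy value. If $r\ge 2T+1$, the capacity tends to $1-T/r$ as $\epsilon$ grows, regardless of $N$. For $r\ge 2T+1$ and every $m$, we give a linear protocol with one-bit files that always downloads $O(1+Ne^{-\epsilon/(T+1)})$ bits. For fixed $r$ and placements of constant density, this order is optimal for the expected download of linear protocols, and for the worst-case download of all protocols. In the same setting, any protocol of constant rate needs $\epsilon\ge (T+1)\ln N-O(1)$, and this much leakage suffices.

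## I. INTRODUCTION

In Private Information Retrieval (PIR) [1], a client downloads one file from a set of servers while hiding which file it wants. The *rate* of a protocol is the file size divided by the expected download, and the *capacity* is the supremum of the rates. When every server stores every file, the capacity was determined by Sun and Jafar, both without collusion [2] and when any $T$ servers may pool their queries [3].

Large storage systems keep each file on only a few servers. Raviv, Tamo and Yaakobi [4] described such a system by a hypergraph whose vertices are the $N$ servers and whose hyperedges are the replica sets. They achieved rate $1/N$ whenever the replication factor $r$ exceeds $T$. Jia and Jafar [5] achieved rate $(r-T)/N$. They also bounded the capacity, for many files per hyperedge, by a linear program, and Jia and Jia [6] proved that bound tight. Simple graphs without collusion are studied in [7], [8]. For a well-spread placement, perfect privacy forces a download proportional to $N$, although only $r$ servers hold the desired file.

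Weak PIR asks how much of this cost can be traded for leakage. The $\epsilon$-privacy metric of Toledo, Danezis and Goldberg [9] bounds by $e^\epsilon$ the likelihood ratio of every observation under any two demands. It has been studied for fully replicated storage in [10], [11], and for access to uncoded records in [12]. Weak PIR on graphs was introduced in [13] under mutual information leakage and maximal leakage. Local PIR [14] is a different relaxation, which protects the demand only from the servers that store the desired file.

The closest work, and our starting point, is that of Seshadri and Krishnan [15]. They treat $\epsilon$-privacy for simple graphs, that is, for $r=2$, $T=1$ and one file per edge. They compute the leakage of the protocol of [13] and prove a converse for complete graphs, which they note is informative only for small $\epsilon$.

This work asks when pointwise leakage removes the factor $N$ in a partially replicated system, and how much leakage it takes. We allow any replication factor $r$, any collusion size $T<r$, and any number $m$ of files per hyperedge. The contributions are as follows.

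- Section II gives the system model.
- Section III constructs an $\epsilon$-private protocol for every placement with $r\ge 2T+1$. It uses one-bit files, and its download never exceeds $2T(T+1+22Ne^{-\epsilon/(T+1)})$ bits, whatever the number of files.
- Section IV-A proves that the condition $r\ge 2T+1$ is sharp. For $r\le 2T$ and any placement, leakage raises the capacity by at most $e^{2\epsilon}/m$.
- The rest of Section IV proves converses for fixed $r$ and placements of constant density. The lower bound $\Omega(Ne^{-\epsilon/(T+1)})$ holds for the expected download of every linear protocol. It also holds for the worst-case download of every protocol, and even for the $L^T$ norm of its download.
- Section V specializes these results to complete hypergraphs and to graphs.

In summary, with many files per hyperedge, leakage helps only if the servers outside any coalition hold a majority of the replicas of each file. The order of the gain on dense placements is then determined, with one exception: for the *expected* download of *non-linear* protocols with $T\ge2$, our converse is weaker. It still determines, up to an additive constant, the leakage needed for a constant rate.

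*Notation:* We write $[N]=\{1,\dots,N\}$, $(a)_+=\max\{a,0\}$, and $A_U=(A_v)_{v\in U}$, and similarly for queries. The indicator of an event is $\mathbb I[\cdot]$, and $\mathbf 1_S$ is the indicator vector of a set $S$.

## II. SYSTEM MODEL AND PRELIMINARIES

### A. Storage Model

Fix integers $1\le T<r\le N$ and $m\ge1$. A *placement* is a hypergraph $\mathcal H=([N],\mathcal E)$, where $\mathcal E$ is a non-empty family of $r$-subsets of $[N]$. Its *density* is $\alpha=|\mathcal E|/\binom Nr$.

Each $E\in\mathcal E$ carries $m$ files $W_E=(W_{E,1},\dots,W_{E,m})$, which are stored at all servers of $E$. The files are independent and uniform on $\mathbb F^L$, for a finite field $\mathbb F$. The collection of files stored at server $v$ is denoted by $F_v$.

### B. PIR Protocol

The demand $\theta=(E,j)$ is uniform on $\mathcal E\times[m]$. The client draws queries $Q=(Q_1,\dots,Q_N)$ from a distribution $P_\theta$ on a finite set, independently of the files. As in [15], a server that is not contacted is regarded as receiving a null query. Server $v$ returns an answer $A_v$, which is a function of $Q_v$ and $F_v$. Correctness means that, for every $\theta$ and every $q$ in the support of $P_\theta$, the answers to $q$ determine $W_\theta$.

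A protocol is *linear* if, for each query, the answer is an $\mathbb F$-linear function of the stored symbols. This places no restriction on $\mathbb F$, $L$ or the distributions $P_\theta$.

Throughout, **information quantities are computed for a fixed value $q$ of the queries, in units in which a file has entropy 1.** They are therefore functions of $q$. We write $\mathbb E_\theta$ for expectation under $P_\theta$, and $\mathbb E$ for its average over $\theta$. Put
$$\ell_v=H(A_v),\qquad \ell_U=\sum_{v\in U}\ell_v,\qquad X=\ell_{[N]}.$$
Note that $\ell_v$ depends only on $q_v$. The expected download, its $L^T$ norm and the worst-case download are
$$D=\mathbb E X,\qquad D_T=(\mathbb E X^T)^{1/T},\qquad D_{\max}=\max X,$$
where the maximum is over queries of positive probability. Correctness gives $X\ge1$, so $1\le D\le D_T\le D_{\max}$. The rate is $1/D$.

### C. Strict and Weak Privacy

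A protocol is *$\epsilon$-private* if, for all $U\subseteq[N]$ with $|U|\le T$, all $q_U$ and all demands $\theta,\theta'$,
$$P_\theta(Q_U=q_U)\le e^\epsilon P_{\theta'}(Q_U=q_U).\tag{1}$$
Perfect privacy is the case $\epsilon=0$, and $T=1$ gives the metric of [15]. Let $C_\epsilon(\mathcal H,m)$ be the supremum of the rates of $\epsilon$-private protocols, over all $\mathbb F$ and $L$. Let $C^\infty_\epsilon(\mathcal H)=\limsup_{m\to\infty}C_\epsilon(\mathcal H,m)$.

Call a function of $q$ *local* if it is a finite sum of non-negative functions, each of which depends on at most $T$ of the queries. By (1), every local $g$ satisfies
$$\mathbb E_\theta\, g\le e^\epsilon\,\mathbb E g\qquad\text{and}\qquad \mathbb E g\le e^\epsilon\,\mathbb E_\theta\, g.\tag{2}$$

Finally, the linear program of [5] is
$$\tau(\mathcal H)=\min\Big\{\sum_v y_v:\ y\ge0,\ \sum_{v\in J}y_v\ge1\ \text{ whenever } J\subseteq E\in\mathcal E,\ |J|=r-T\Big\}.$$
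It is known that $C_0^\infty(\mathcal H)=1/\tau(\mathcal H)$ [5], [6].

## III. AN $\epsilon$-PRIVATE RETRIEVAL SCHEME FOR GENERAL HYPERGRAPHS

The client runs a perfectly private protocol on a small random set of servers, and hides that run among $T$ dummy runs. Dummy requests and the use of a subset of the servers both appear in [9]. The new ingredient is the rule for combining the runs, which gives (1) with a bounded download.

### A. Recalling a Perfectly Private Protocol

The following building block is a version of the secret-sharing protocols of [1], [4]–[6].

Choose column vectors $h_{v,i}\in\mathbb F^L$, for $v\in[N]$ and $i\in[L]$, such that any $L$ of them are linearly independent. Vandermonde vectors work if $|\mathbb F|\ge NL$. For $L=1$ we take $\mathbb F=\mathbb F_2$ and $h_{v,1}=1$.

A *session* is a vector $x\in\{0,\dots,L\}^N$. It *serves* a hyperedge $G$ if $\sum_{v\in G\setminus U}x_v\ge L$ for all $U$ with $|U|\le T$.

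**Query Generation:** In a *real run* of $x$, the client treats each file $W_f$ on a served hyperedge $G$ independently. It chooses row vectors $c_{f,v,i}\in\mathbb F^{1\times L}$, for $v\in G$ and $i\le x_v$, uniformly subject to
$$\sum_{v\in G}\sum_{i\le x_v}h_{v,i}\,c_{f,v,i}=\mathbb I[f=\theta]\,I_L.\tag{3}$$
In a *dummy run*, the right-hand side is zero for every $f$. A server with $x_v>0$ receives $x$ and its own row vectors. The other servers receive the null query.

**Server Responses:** For each $i\le x_v$, server $v$ returns the symbol $A_{v,i}=\sum_f c_{f,v,i}W_f$. The sum is over its files on served hyperedges.

**Lemma 1.** *A real run of a session that serves the hyperedge of $\theta$ recovers $W_\theta$. For $|U|\le T$, the distribution of $Q_U$ in a real or dummy run depends only on $x$.*

*Proof.* By (3), $\sum_{v,i}h_{v,i}A_{v,i}=W_\theta$. If $G$ is served, the vectors $h_{v,i}$ with $v\in G\setminus U$ and $i\le x_v$ span $\mathbb F^L$. Hence every choice of the row vectors at $U$ extends to the same positive number of solutions of (3). The row vectors at $U$ are therefore independent and uniform. ∎

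The program for $\tau$ has a rational optimal solution $y\in[0,1]^N$. Taking $x=Ly$ for a suitable $L$ recovers the known bound
$$C_0(\mathcal H,m)\ge1/\tau(\mathcal H)\quad\text{for all } m.\tag{4}$$

### B. The Protocol and its $\epsilon$-Privacy Guarantees

Let $\nu$ be a distribution on sessions. For each $E\in\mathcal E$, let $\mu_E$ be a distribution on sessions that serve $E$. To retrieve a file on $E$, the client proceeds as follows.

*Step 1:* Draw $x^0\sim\mu_E$ and $x^1,\dots,x^T\sim\nu$ independently. Prepare a real run of $x^0$ and independent dummy runs of $x^1,\dots,x^T$.

*Step 2:* Send each server $v$ its query from the first run $k$ with $x^k_v>0$, without disclosing $k$. If there is no such run, send the null query.

The real run comes first, so all its queries are delivered and the protocol is correct. The dummy runs may be incomplete, and their answers are discarded.

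**Theorem 1.** *Suppose that, for some $\Lambda,\pi>0$,*
$$\mu_E(x)\le\Lambda\,\nu(x)\qquad\text{and}\qquad\mu_E\{x:x_U=0\}\ge\pi$$
*for all $E\in\mathcal E$, all sessions $x$ and all $U$ with $|U|\le T$. Then the protocol is $\epsilon$-private whenever $e^\epsilon\ge(T+1)\Lambda/\pi$.*

The second hypothesis asks that a file can be retrieved privately while any $T$ servers are avoided. This is where $2T+1$ replicas are needed.

**Theorem 2.** *Let $r\ge2T+1$, and let $\mathcal H$ and $m$ be arbitrary.*

*(a) For every $\epsilon\ge0$ there is a linear $\epsilon$-private protocol over $\mathbb F_2$, with $L=1$, in which each server returns at most one bit and*
$$D_{\max}\le2T\big(T+1+22Ne^{-\epsilon/(T+1)}\big).$$

*(b) For every $\delta>0$ there is a finite $\epsilon$, independent of $m$, and a linear $\epsilon$-private protocol with $D\le r/(r-T)+\delta$.*

### C. Proof of Theorem 1

Fix $U$ with $|U|\le T$. Let $\rho_k$ be the distribution of $Q_U$ when Step 2 is applied to $k$ independent dummy runs, with sessions drawn from $\nu$. We use two claims, both of which hold pointwise in $q_U$.

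**Claim 1.** *For every $\theta$, we have $\pi\rho_T(q_U)\le P_\theta(Q_U=q_U)\le\Lambda\rho_{T+1}(q_U)$.*

**Claim 2.** *We have $\rho_{T+1}(q_U)\le(T+1)\rho_T(q_U)$.*

Together they give
$$P_\theta(Q_U=q_U)\le(T+1)\Lambda\rho_T(q_U)\le\frac{(T+1)\Lambda}{\pi}P_{\theta'}(Q_U=q_U),$$
which proves the theorem.

*Proof of Claim 1.* Let $\sigma_x$ be the distribution of $Q_U$ given $x^0=x$. By Lemma 1, it does not depend on $\theta$, and it is unchanged if the first run is a dummy run. Thus $Q_U$ has distribution $\sum_x\mu_E(x)\sigma_x$ under $P_\theta$, while $\rho_{T+1}=\sum_x\nu(x)\sigma_x$. This gives the upper bound. If $x_U=0$, then $\sigma_x=\rho_T$, which gives the lower bound. ∎

*Proof of Claim 2.* Each member of $U$ takes its query from at most one run. So at least one of the $T+1$ runs supplies no query to $U$, and deleting that run leaves $Q_U$ unchanged. The event $\{Q_U=q_U\}$ is therefore contained in the union, over $k$, of the events that the runs other than the $k$-th produce $q_U$. Each of these $T+1$ events has probability $\rho_T(q_U)$. ∎

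### D. Proof of Theorem 2

(a) Let $s=\max\{T+1,\lceil22Ne^{-\epsilon/(T+1)}\rceil\}$. It suffices to achieve $D_{\max}\le2Ts$. If $s>N/(2T)$, use one real run of $\mathbf 1_{[N]}$. It is perfectly private and downloads at most $N<2Ts$ bits.

Otherwise, let $\nu$ be the distribution of $\mathbf 1_S$ for a uniform $s$-set $S$. To define $\mu_E$, fix $2T+1$ servers of $E$. Choose $T+1$ of them uniformly, and extend them uniformly to an $s$-subset $S$ of $[N]$. The session $\mathbf 1_S$ serves $E$, and we may take
$$\Lambda=\binom Ns\Big/\binom{N-T-1}{s-T-1}=\binom N{T+1}\Big/\binom s{T+1}\le\Big(\frac{eN}s\Big)^{T+1}.$$
The first $T+1$ servers avoid $U$ with probability at least $1/\binom{2T+1}{T+1}\ge4^{-T}$. Given this, the extension meets $U$ with probability at most $Ts/N\le1/2$. So we may take $\pi=4^{-T}/2$. Then
$$(T+1)\Lambda/\pi\le(8eN/s)^{T+1}\le(22N/s)^{T+1}\le e^\epsilon,$$
and Theorem 1 applies. At most $(T+1)s\le2Ts$ servers return one bit each.

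(b) Take $L=r-T$ and $0<\eta<1$. The session $\mathbf 1_E$ serves $E$ with download at most $r/(r-T)$. For a $(T+1)$-set $Y\subseteq E$, the session $L\mathbf 1_Y$ serves $E$ with download at most $T+1$.

Let $\mu_E$ choose $\mathbf 1_E$ with probability $1-\eta$, and otherwise choose $L\mathbf 1_Y$ for a uniform such $Y$. Let $\nu$ choose the zero session with probability $1-\eta$, and otherwise sample from $\mu_G$ for a uniform $G\in\mathcal E$. Since $r\ge2T+1$, Theorem 1 applies with $\Lambda=|\mathcal E|/\eta$ and $\pi=\eta/\binom r{T+1}$. Neither value depends on $m$. Finally,
$$D\le(1+T\eta)\Big(\frac r{r-T}+(T+1)\eta\Big),$$
and we take $\eta$ small. ∎

## IV. CONVERSE BOUNDS UNDER $\epsilon$-PRIVACY

We first prove the replication threshold. We then develop the inequalities behind the exponent $1/(T+1)$, and apply them to linear protocols and to general protocols.

### A. The Replication Threshold

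The next proof adapts the converse of [5]. If $r\le2T$, then both a coalition inside a hyperedge and its complement in that hyperedge are subject to (1).

**Theorem 3.** *For every $\mathcal H$, $m$ and $\epsilon$,*
$$C_\epsilon(\mathcal H,m)\le1-\frac Tr+\frac{e^\epsilon}m.\tag{5}$$
*If $r\le2T$, then also*
$$C_\epsilon(\mathcal H,m)\le\frac1{\tau(\mathcal H)}+\frac{e^{2\epsilon}}m.\tag{6}$$

*Proof.* Fix $E\in\mathcal E$ and a partition $E=U\sqcup J$ with $|U|=T$. Let $\overline W_j$ consist of all files except $W_{E,j},\dots,W_{E,m}$. Put $i_j=I(W_{E,j};A_U\mid\overline W_j)$. This is a local function, and the chain rule gives $\sum_j i_j\le\ell_U$. Hence
$$\frac1m\sum_{j=1}^m\mathbb E\,i_j\le\frac Dm.\tag{7}$$
Let $\theta=(E,j)$. The answers of the servers outside $E$ are functions of $\overline W_j$. So on the support of $P_\theta$, correctness gives
$$1=I(W_{E,j};A_E\mid\overline W_j)\le i_j+\ell_J.\tag{8}$$
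By (2), $1\le e^\epsilon\mathbb E\,i_j+\mathbb E_\theta\ell_J$. Averaging over $j$, $J$ and $E$, and using (7), we get $1\le e^\epsilon D/m+(1-T/r)D$. This proves (5).

If $r\le2T$, then $|J|\le T$, so $(1-\ell_J)_+$ is also local. By (2) and (8),
$$1-\mathbb E\ell_J\le\mathbb E(1-\ell_J)_+\le e^\epsilon\,\mathbb E_\theta(1-\ell_J)_+\le e^\epsilon\,\mathbb E_\theta\,i_j\le e^{2\epsilon}\,\mathbb E\,i_j.$$
Averaging over $j$ gives $\sum_{v\in J}\mathbb E\ell_v\ge1-e^{2\epsilon}D/m$. This holds for every constraint set $J$ in the program for $\tau$. Therefore $D\ge\tau\,(1-e^{2\epsilon}D/m)$, which rearranges to (6). ∎

**Corollary 1.** *Let $\mathcal H$ be any $r$-uniform placement.*

*(a) If $T<r\le2T$, then $C^\infty_\epsilon(\mathcal H)=C^\infty_0(\mathcal H)=1/\tau(\mathcal H)$ for every finite $\epsilon$.*

*(b) If $r\ge2T+1$, then $\lim_{\epsilon\to\infty}C^\infty_\epsilon(\mathcal H)=1-T/r$.*

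*Proof.* Part (a) follows from (4) and (6). Part (b) follows from Theorem 2(b) and (5). ∎

The value $1-T/r$ is the many-file capacity of a fully replicated system with only $r$ servers [3]. Above the threshold, leakage thus removes the entire cost of the other $N-r$ servers in the limit.

### B. Essential Inequalities under $\epsilon$-Privacy

The rest of this section holds for all $T<r$ and all $m\ge1$. For $R\subseteq[N]$, let $I_R(\cdot\,;\cdot)$ denote mutual information conditioned on all files whose hyperedge is not contained in $R$. We begin with a standard form of Shearer's inequality [16].

**Lemma 2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be collections of files, with each file in at most $b$ of them. For any function $A$ of the files, $\sum_iI_R(A;\mathcal F_i)\le b\,H(A)$.*

*Proof.* Order the files. By the chain rule and independence,
$$I_R(A;\mathcal F_i)\le\sum_{W_f\in\mathcal F_i}I_R(A;W_f\mid\text{all earlier files}).$$
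The terms on the right, summed once over all files, total at most $H(A)$. ∎

For an integer $n$ with $r\le n\le N$, we compare two experiments.

- Under $\mathbb E^*$, the demand $\theta=(E,j)$ is uniform. Given $\theta$, we draw $Q\sim P_\theta$ and, independently, a uniform $n$-set $R\supseteq E$.
- Under $\mathbb E^\circ$, the queries have the same marginal distribution, but $R$ is an independent uniform $n$-subset of $[N]$. In particular, $\mathbb E^\circ\ell_R=nD/N$.

Define
$$\varphi=I_R(W_\theta;A_E)\in[0,1].$$
The next lemma says that, if $n$ is small compared with $N/D$, the servers of $E$ nearly suffice for decoding once the files outside $R$ are known.

**Lemma 3.** *We have $\mathbb E^*\varphi\ge1-nD/N$.*

*Proof.* The servers outside $R$ store only conditioned files, and $W_\theta$ is independent of those files. Hence $1=I_R(W_\theta;A_R)\le\varphi+\ell_{R\setminus E}$. Given $\theta$ and $Q$, each server outside $E$ lies in $R$ with probability at most $n/N$. ∎

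In the remaining converses, privacy is used only through the following lemma.

**Lemma 4.** *Let $Y$ range over sets with $T+1\le|Y|\le r$. For every $n$-set $R$ and every such $Y\subseteq R$, let $g_Y=g_Y(R,q)$ be a local function of $q$. Then*
$$\mathbb E^*\sum_{Y\subseteq E}g_Y\le\kappa\;\mathbb E^\circ\sum_{Y\subseteq R}g_Y,\qquad\text{where }\ \kappa=\frac{e^\epsilon}\alpha\Big(\frac rn\Big)^{T+1}.$$

*Proof.* By (2), replacing $P_\theta$ with its average over the demands costs a factor of at most $e^\epsilon$. The queries are then independent of $(E,R)$. Making $E$ uniform over all $r$-subsets of $[N]$ costs a factor of at most $1/\alpha$. Now $R$ is uniform, and $E$ is a uniform $r$-subset of $R$. It contains a given $Y\subseteq R$ with probability at most $(r/n)^{|Y|}\le(r/n)^{T+1}$. ∎

To use Lemma 4, we need evidence of decodability that names at least $T+1$ servers of $E$, but can be computed from only $T$ queries.

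### C. Converse for Linear Protocols

**Theorem 4.** *Every linear $\epsilon$-private protocol on a placement of density $\alpha$ satisfies*
$$D\ge\frac{N\,(\alpha e^{-\epsilon})^{1/(T+1)}}{r^2\,4^{r+1}}.$$

Fix $R$. For linear answers, conditioning on the files outside $R$ is equivalent to setting them to zero. In the next two lemmas we therefore keep only the hyperedges contained in $R$.

For $Y\subseteq R$, a *$Y$-map* is a linear function $M$ of the files that involves only hyperedges containing $Y$. Its entropy is $H(M)=\operatorname{rank}(M)/L$. The answer of server $v$ is a $\{v\}$-map.

The key step splits a $Y$-map into maps attached to larger sets, at a constant-factor cost in entropy. The construction is analogous to the Hoeffding decomposition [17].

**Lemma 5.** *Let $M$ be a $Y$-map. For every $\Theta\subseteq R$ there are $(Y\cup\{w\})$-maps $M^w$, for $w\in R\setminus Y$, with the following properties.*

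*(i) If $\Theta$ is a uniformly random subset of $R$, then $\mathbb E_\Theta\sum_wH(M^w)\le r2^rH(M)$.*

*(ii) Suppose $Y\subseteq E\subseteq\Theta$. Let $\Omega$ be the image under $M$ of the file assignments supported on hyperedges $G$ with $G\cap E=Y$. Then the coset $M+\Omega$ is a function of $(M^w)_{w\in E\setminus Y}$.*

*Proof.* Write $M=\sum_{G\supseteq Y}M_G(W_G)$, with each $M_G$ linear. Define the *type* of $G$ as $t(G)=(G\setminus Y)\cap\Theta$. For $Z\subseteq\Theta\setminus Y$, let
$$V_Z=\sum_{G:\ t(G)\subseteq Z}\operatorname{im}M_G.$$
Choose a complement $\Gamma_Z$ of $\sum_{Z'\subsetneq Z}V_{Z'}$ in $V_Z$, so that $\Gamma_\emptyset=V_\emptyset$. By induction, $V_Z=\sum_{Z'\subseteq Z}\Gamma_{Z'}$. This sum need not be direct.

By decomposing the images of a basis, we can write $M_G=\sum_{Z\subseteq t(G)}M_{G,Z}$, where $M_{G,Z}$ is linear with values in $\Gamma_Z$. Put
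$$B_Z=\sum_{G:\ t(G)\supseteq Z}M_{G,Z}(W_G).$$
Then $B_Z$ is a $(Y\cup Z)$-map with values in $\Gamma_Z$, and $M=\sum_ZB_Z$. Define $M^w=(B_Z)_{Z\ni w}$, which is the zero map if $w\notin\Theta$.

To prove (ii), suppose that $Z\cap E=\emptyset$. Since $E\subseteq\Theta$, every $G\supseteq Y$ with $t(G)\subseteq Z$ has $G\cap E=Y$. Thus $B_Z$ takes values in $V_Z\subseteq\Omega$. Every other $B_Z$ is a component of some $M^w$ with $w\in E\setminus Y$.

To prove (i), define, for $\emptyset\ne Z\subseteq S\subseteq R\setminus Y$,
$$\delta_S(Z)=I_{Y\cup S}\big(M;(W_G)_{G\supseteq Z}\big).$$
By linearity,
$$L\,\delta_S(Z)=\dim\sum_{G\subseteq Y\cup S}\operatorname{im}M_G-\dim\sum_{G\subseteq Y\cup S,\ G\not\supseteq Z}\operatorname{im}M_G.$$
Let $S_0=R\setminus(Y\cup\Theta)$. For non-empty $Z\subseteq\Theta\setminus Y$, we have $G\subseteq Y\cup S_0\cup Z$ exactly when $t(G)\subseteq Z$. Such a $G$ fails to contain $Z$ exactly when $t(G)\subsetneq Z$. Hence $\dim\Gamma_Z=L\,\delta_{S_0\cup Z}(Z)$.

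For fixed $Z$, the map $\Theta\mapsto\Theta\setminus Z$ is a bijection from the sets containing $Z$ to the sets disjoint from $Z$. It replaces $S_0$ by $S_0\cup Z$. Therefore
$$\mathbb E_\Theta\sum_wH(M^w)\le\mathbb E_\Theta\sum_{\emptyset\ne Z\subseteq\Theta\setminus Y}|Z|\,\delta_{S_0\cup Z}(Z)=\mathbb E_\Theta\sum_{\emptyset\ne Z\subseteq S_0}|Z|\,\delta_{S_0}(Z).$$
Only sets with $|Z|\le r$ contribute, and each hyperedge contains at most $2^r$ sets $Z$. By Lemma 2, the last sum is at most $r2^rH(M)$. ∎

We now apply the splitting $T$ times.

**Lemma 6.** *For a linear protocol and a fixed $R$, there are local functions $g_Y$, indexed by the $(T+1)$-subsets of $R$, such that for every $q$ and every demand with $E\subseteq R$,*
$$\varphi\le\sum_{Y\subseteq E}g_Y\qquad\text{and}\qquad\sum_{Y\subseteq R}g_Y\le(r4^r)^T\ell_R.$$

*Proof.* Fix a deterministic rule for the choices in Lemma 5. Let $\Theta_1,\dots,\Theta_T$ be independent uniform subsets of $R$. Let $M_{\{v\}}$ be $A_v$ with the files outside $R$ set to zero.

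For $t=1,\dots,T$, apply Lemma 5 with $\Theta_t$ to every $M_Y$ with $|Y|=t$. Then define, for $|Y'|=t+1$, the $Y'$-map
$$M_{Y'}=\big(M^w_{Y'\setminus\{w\}}\big)_{w\in Y'}.$$
By induction, for $|Y|=t$, the map $M_Y$ is determined by $q_Y$ and $\Theta_1,\dots,\Theta_{t-1}$. Each $M_Y^w$ is determined by $q_Y$ and $\Theta_1,\dots,\Theta_t$, and in particular does not depend on $q_w$. Hence, for $|Y|=T+1$, the function
$$g_Y=2^{rT}\,\mathbb E_{\Theta_1,\dots,\Theta_T}\sum_{w\in Y}H\big(M^w_{Y\setminus\{w\}}\big)$$
is local. Applying Lemma 5(i) at each step gives $\sum_Yg_Y\le2^{rT}(r2^r)^T\ell_R$, which is the second inequality.

For the first inequality, suppose that $E\subseteq\Theta_t$ for all $t$. This event has probability $2^{-rT}$. Write $\mathbf M_t=(M_Y)_{Y\subseteq E,\,|Y|=t}$. We claim that
$$I(W_\theta;\mathbf M_t)\le I(W_\theta;\mathbf M_{t+1})\qquad(1\le t\le T).\tag{9}$$

Let $W'$ consist of the files on hyperedges $G$ with $|G\cap E|>t$. It includes $W_\theta$, since $r>T$, and it determines $\mathbf M_{t+1}$. Apart from $W'$, a component $M_Y$ of $\mathbf M_t$ involves only the hyperedges with $G\cap E=Y$. These families of hyperedges are disjoint for different $Y$.

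So, given $W'$, the components $M_Y$ are independent, and each is uniform on the coset described in Lemma 5(ii). By that lemma, $\mathbf M_{t+1}$ determines all these cosets. Thus $W'\to\mathbf M_{t+1}\to\mathbf M_t$ is a Markov chain, which proves (9).

On this event, $\varphi=I(W_\theta;\mathbf M_1)\le H(\mathbf M_{T+1})$. Bounding the last entropy by the sum of the entropies of its components, and taking expectations over the $\Theta_t$, proves the first inequality. ∎

*Proof of Theorem 4.* Let $n=\lfloor N/(2D)\rfloor\le N$. If $n<r$, then $D>N/(2r)$ and we are done. Otherwise, Lemmas 3, 6 and 4 give
$$\frac12\le\mathbb E^*\varphi\le\kappa\,(r4^r)^T\,\frac{nD}N\le\frac\kappa2(r4^r)^T.$$
Hence $n\le r^24^r(e^\epsilon/\alpha)^{1/(T+1)}$. The theorem follows because $D>N/(2(n+1))\ge N/(4n)$. ∎

### D. Converse for General Protocols

**Theorem 5.** *There is $c>0$, depending only on $r$, such that every $\epsilon$-private protocol, linear or not, on a placement of density $\alpha$ satisfies*
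$$D_{\max}\ge D_T\ge c\,N(\alpha e^{-\epsilon})^{1/(T+1)}\tag{10}$$
*and*
$$D\ge c\,\big(\alpha N^{T+1}e^{-\epsilon}\big)^{1/(2T+1)}.\tag{11}$$

Fix $R$ and $q$, and let $\Theta$ be a uniform subset of $R$. For $U\subseteq R$, a server $w\in R\setminus U$ and an $r$-set $G\subseteq R$, define
$$a_U(w)=\mathbb E_\Theta\,I_\Theta(A_U;F_w),\qquad b_U(G)=\mathbb E_\Theta\,I_\Theta(A_U;W_G),$$
where $b_U(G)=0$ if $G\notin\mathcal E$. Both depend on $q$ only through $q_U$. By Lemma 2,
$$\sum_wa_U(w)\le r\,\ell_U,\qquad\sum_Gb_U(G)\le\ell_U.\tag{12}$$
Put $\gamma=1/(4r)$ and $\beta=\gamma/(r2^r)$.

**Lemma 7.** *Let $\theta=(E,j)$ with $E\subseteq R$. If $\varphi\ge1/2$, there is a non-empty $Z\subseteq E$ such that:*

*(i) $\ell_v\ge\gamma$ for all $v\in Z$;*

*(ii) if $\emptyset\ne U\subsetneq Z$, then $a_U(w)\ge\beta$ for some $w\in Z\setminus U$;*

*(iii) if $Z\subseteq U\subseteq E$, then $b_U(E)\ge\beta$, and $a_U(w)\ge\beta$ for all $w\in E\setminus U$.*

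*Proof.* For $Z\subseteq E$, let $\psi(Z)=\mathbb E_\Theta[I_\Theta(W_\theta;A_Z)\mid\Theta\supseteq E]$. Conditioning on further files that are independent of $W_\theta$ cannot decrease this information. Hence $\psi(E)\ge\varphi\ge1/2$.

Choose $Z$ to maximize $\psi(Z)-\gamma|Z|$. Then $\psi(Z)\ge1/4$, so $Z\ne\emptyset$. For every non-empty $U\subseteq Z$, maximality gives
$$\gamma\le\psi(Z)-\psi(Z\setminus U)=\mathbb E_\Theta\big[I_\Theta(W_\theta;A_U\mid A_{Z\setminus U})\ \big|\ \Theta\supseteq E\big].\tag{13}$$
Taking $U=\{v\}$ proves (i).

For (ii), write $Z\setminus U=\{w_1,\dots,w_k\}$, where $1\le k\le r$. Both $W_\theta$ and $A_{Z\setminus U}$ are functions of $F_{w_1},\dots,F_{w_k}$. The information in (13) is therefore at most
$$I_\Theta(A_U;F_{w_1},\dots,F_{w_k})=\sum_{i=1}^kI_{\Theta\setminus\{w_1,\dots,w_{i-1}\}}(A_U;F_{w_i}).$$
Given $\Theta\supseteq E$, the set $\Theta\setminus\{w_1,\dots,w_{i-1}\}$ is a uniform subset of $R$ conditioned on a prescribed intersection with $E$. That conditioning event has probability $2^{-r}$. Thus $\gamma\le2^r\sum_ia_U(w_i)$, which proves (ii).

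For (iii), we have $b_U(E)\ge2^{-r}\psi(Z)\ge\beta$. Also $a_U(w)\ge b_U(E)$ for $w\in E\setminus U$, because $F_w$ includes $W_E$. ∎

*Proof of (10).* Let $n=\lfloor N/(4D_T)\rfloor$. If $n<r$, then $D_T>N/(4r)$ and we are done. Otherwise, Lemma 3 and Markov's inequality show that $\varphi\ge1/2$ with probability at least $1/2$ under $\mathbb E^*$.

Call $U$ *heavy* if $1\le|U|\le T$ and $\ell_v\ge\gamma$ for all $v\in U$. Define the local functions
$$g_Y=\mathbb I[|Y|=T+1]\sum_{\substack{w\in Y\\ Y\setminus\{w\}\text{ heavy}}}a_{Y\setminus\{w\}}(w)\ +\ \mathbb I[|Y|=r]\sum_{\substack{U\subseteq Y\\ U\text{ heavy}}}b_U(Y).$$
If $\varphi\ge1/2$, then $\sum_{Y\subseteq E}g_Y\ge\beta$. Indeed, if $|Z|\le T$, apply Lemma 7(iii) with $U=Z$. Otherwise, apply Lemma 7(ii) to any $T$-subset $U$ of $Z$. In both cases $U$ is heavy by Lemma 7(i).

By (12), $\sum_{Y\subseteq R}g_Y\le(r+1)\sum_U\ell_U$, where $U$ ranges over the heavy subsets of $R$. A heavy set of size $t$ satisfies $\ell_U\le t\gamma^{-T}\prod_{v\in U}\ell_v$. Moreover, for $t\le T$,
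$$\mathbb E^\circ\sum_{U\subseteq R,\,|U|=t}\ \prod_{v\in U}\ell_v\le\Big(\frac nN\Big)^t\frac{\mathbb EX^t}{t!}\le\frac{(nD_T/N)^t}{t!}\le\frac1{t!}.$$
Since $\sum_{t\ge1}t/t!<3$, Lemma 4 gives $\beta/2\le3(r+1)\gamma^{-T}\kappa$. So $n$ is at most $(e^\epsilon/\alpha)^{1/(T+1)}$ times a constant depending only on $r$. As $D_T>N/(8n)$, this proves (10). ∎

*Proof of (11).* Let $n=\lfloor N/(4D)\rfloor$. If $n<r$, then $D>N/(4r)$, which suffices. Otherwise, by Lemma 3 and Markov's inequality, the event $\{\varphi\ge1/2,\ X\le4D\}$ has probability at least $1/4$ under $\mathbb E^*$.

Call a sequence $(v_1,\dots,v_{T+1})$ of distinct servers of $R$ a *chain* if $\ell_{v_1}\ge\gamma$ and, with $U_t=\{v_1,\dots,v_t\}$,
$$\ell_{U_t}\le4D\quad\text{and}\quad a_{U_t}(v_{t+1})\ge\beta\qquad(1\le t\le T).$$
This property depends only on the queries to $U_T$. So the number $g_Y$ of chains with underlying set $Y$ is a local function.

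On the event above, $E$ contains a chain. To find it, start at any server of $Z$. Extend the sequence by Lemma 7(ii) while it is a proper subset of $Z$, and by Lemma 7(iii) afterwards, stopping at length $T+1$.

For every $q$, there are at most $\ell_R/\gamma$ choices of $v_1$. By (12), there are at most $4rD/\beta$ choices of each later server. Lemma 4 now gives
$$\frac14\le\kappa\,\frac{nD}{N\gamma}\Big(\frac{4rD}\beta\Big)^T\le\frac{e^\epsilon}{4\gamma\alpha}\Big(\frac{8rD}N\Big)^{T+1}\Big(\frac{4rD}\beta\Big)^T,$$
where we used $N/(8D)\le n\le N/(4D)$. Rearranging proves (11). ∎

## V. SPECIAL HYPERGRAPHS

### A. Complete and Dense Hypergraphs

Combining Theorems 2(a), 4 and 5 with $D\ge1$ gives the trade-off above the threshold.

**Corollary 2.** *Fix $r\ge2T+1$ and $\alpha_0>0$. Consider any $N\ge r$, $m\ge1$ and $\epsilon\ge0$, and any placement of density at least $\alpha_0$. Each of the following optimal values is*
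$$\Theta\big(1+Ne^{-\epsilon/(T+1)}\big),$$
*with implied constants depending only on $r$ and $\alpha_0$:*

1. *the expected download, optimized over linear $\epsilon$-private protocols;*
2. *the worst-case download, and also $D_T$, optimized over all $\epsilon$-private protocols;*
3. *when $T=1$, the reciprocal $1/C_\epsilon(\mathcal H,m)$ of the capacity.*

*Moreover, for every $T$ with $2T+1\le r$, the capacity over all protocols stays bounded away from zero as $N\to\infty$ if and only if $\epsilon\ge(T+1)\ln N-O(1)$.*

Item 3 holds because $D_1=D$. The last statement follows from Theorem 2(a) and (11).

For the complete $r$-uniform hypergraph, $\tau=N/(r-T)$. The upper bound comes from $y_v=1/(r-T)$, and the lower bound from averaging the constraints. Corollary 1 then reads
$$\lim_{\epsilon\to\infty}C^\infty_\epsilon=\begin{cases}(r-T)/N,&T<r\le2T,\\[2pt](r-T)/r,&r\ge2T+1.\end{cases}$$

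### B. Graphs without Collusion

Take $r=2$ and $T=1$, as in [15].

- *One file per edge:* Theorem 5 gives $C_\epsilon(K_N,1)=O(e^{\epsilon/2}/N)$. This is informative up to $\epsilon=2\ln N-O(1)$. For fixed $\epsilon$ and large $N$, the bound of [15, Theorem 3] is asymptotic to $2e^{3\epsilon}/N$. That bound has the better constant when $\epsilon$ is small.
- *Many files per edge:* A graph without isolated vertices has $\tau=N$. By (4) and (6),
$$\frac1N\le C_\epsilon(\mathcal H,m)\le\frac1N+\frac{e^{2\epsilon}}m.$$

The gain from leakage found in [15] therefore disappears when each pair of adjacent servers shares many files. A third replica restores it: by Theorem 2(a), every $3$-uniform placement has a protocol with download at most $4+44Ne^{-\epsilon/2}$, for every $m$.

## VI. CONCLUSION

With many files per hyperedge, $\epsilon$-privacy gives no gain in capacity when $r\le2T$. When $r\ge2T+1$, it reduces the download to $O(1+Ne^{-\epsilon/(T+1)})$. For fixed $r$ and dense placements, we proved this order optimal for the expected download of linear protocols and for the worst-case download of all protocols.

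We have not shown that non-linear protocols obey the same bound on the expected download when $T\ge2$. By (10), a protocol that beats it would have to make rare but very large downloads. The leading constants, the trade-off for sparse placements, and the case $r\le2T$ with few files per hyperedge are also not determined here.
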